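\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\cli}{\mathcal{C}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Dichotomy for Fault-Tolerant Facility Placement\\ with Large Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Fault-Tolerant Facility Placement with arbitrary nonnegative
connection costs, not necessarily metric. Let $R$ be the smallest demand. Let
$\rho$ be the worst integrality gap of the same connection costs with unit
demands, over all subsets of sites, opening costs and client weights. We give a
randomized polynomial-time algorithm whose expected cost is at most
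$1+O(\rho^3/\sqrt R+\rho^6/R)$ times the LP optimum, whatever the numbers of
sites and clients. Consequently, on any class of connection costs closed under
deletion and client weighting, the integrality gap is either infinite for every
$R$ or at most $1+O(1/\sqrt R)$. The rate $1/\sqrt R$ cannot be improved in
general.
\end{abstract}

\section{Introduction}

An instance of \emph{Fault-Tolerant Facility Placement} (FTFP) consists of a set
$\fac$ of $n$ \emph{sites} and a set $\cli$ of \emph{clients}. Any number of
facilities may be opened at site $i$, for $f_i\ge 0$ each. Client $j$ has a
positive integer \emph{demand} $r_j$ and must be connected to $r_j$ distinct
facilities, which may share a site. Each connection between $j$ and site $i$
costs $d_{ij}\in[0,\infty]$, and the total cost is to be minimized. We write
$R=\min_j r_j$. We do not assume the triangle inequality.

Unit demands give uncapacitated facility location (UFL). Allowing only one
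facility per site gives fault-tolerant facility location (FTFL). When every
$d_{ij}$ is $0$ or $\infty$, UFL is weighted set cover, and FTFP is weighted set
multicover with repetitions.

The UFL relaxation has a constant integrality gap on several classes of costs,
for apparently unrelated reasons. For metrics this was shown by Shmoys, Tardos
and Aardal~\cite{STA}, using filtering and clustering. The metric approximation
ratio was later lowered to $1.488$ by Li~\cite{Li}, and has recently reached the
hardness threshold $1.463\ldots$ of Guha and Khuller~\cite{GK,OpenAI,HMM}. For
weighted covering by disks in the plane or by halfspaces in $\mathbb{R}^3$, a
constant gap was proved by Chan, Grant, K\"onemann and Sharpe~\cite{CGKS}. They
refined Varadarajan's quasi-uniform sampling~\cite{Var}, which relies on a bound
on the number of shallow cells.

FTFP is due to Xu and Shen~\cite{XS}. For metrics, Yan and Chrobak~\cite{YC11}
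split an LP solution into an integral part and a residual instance, and solved
the latter with the FTFL algorithm of Byrka, Srinivasan and Swamy~\cite{BSS}.
This gave ratio $1.7245$, which they later improved to $1.575$~\cite{YC12}. It
also gave ratio $1+O(n/R)$, so large demands make the problem easier. Rybicki
and Byrka~\cite{RB} used metric clustering to obtain a ratio that tends to $1$
with $R$ independently of $n$. For general set multicover, Chen, Harris and
Srinivasan~\cite{CHS} obtain a ratio close to $1$ when $R$ is much larger than
the logarithm of the largest set size. For geometric multicover, constant ratios
were obtained by Chekuri, Clarkson and Har-Peled~\cite{CCH} and by Bansal and
Pruhs~\cite{BP}.

We determine which connection costs have the property that large demands make
the LP nearly exact, uniformly in the size of the instance. The answer depends
only on the problem with unit demands. Given $d=(d_{ij})$, form a UFL instance
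by keeping any subset of the sites, choosing any opening costs, and multiplying
the connection costs of each client by any nonnegative weight (weight zero
deletes the client). Let $\rho(d)$ be the least number $\rho\ge1$ such that
$\OPT\le\rho\cdot\LP$ in every feasible instance of this form.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, for every feasible FTFP
instance with demands in binary, returns a solution of expected cost at most
\[
 1+O\Big(\frac{\rho(d)^3}{\sqrt R}+\frac{\rho(d)^6}{R}\Big)
\]
times the optimum of the LP relaxation. The hidden constant is absolute, and the
algorithm need not know $\rho(d)$.
\end{theorem}

Thus any proof of a constant gap for UFL, valid for all opening costs and client
weights, yields ratio $1+O(1/\sqrt R)$ for FTFP with unequal demands. This covers
metrics, fixed powers of metrics (to which the argument of~\cite{STA} also
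applies), and weighted multicover with repetitions by disks or by halfspaces in
$\mathbb{R}^3$. Section~\ref{sec:gaps} shows that a bounded $\rho(d)$ is also
necessary, and that no bound independent of $n$ has a better rate in $R$, even
for metrics. We do not determine the best exponent of $\rho(d)$. Our constants
are large, so we obtain no improvement for metric instances with small demands.

Our algorithm keeps the outline of~\cite{YC11}: an integral part plus a residual
instance. We round the LP solution randomly instead of downward, and prove that
the residual instance has a small LP value. The difficulty is that the clients
left short are selected by the rounding itself, and there may be far too many
clients for a union bound. We show that if their deficits were expensive to
repair, then $d$ would contain a UFL instance with a large gap.

The proof uses several known ideas. Rounding one binary digit at a time comes
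from discrepancy theory~\cite{LSV}, and repeated halving is also the basis
of~\cite{Var}. We use Pajor's form of the Sauer--Shelah lemma~\cite{Pajor},
Dudley's sampling argument for packings~\cite{Dudley}, and chaining with mutual
information~\cite{RZ,AAV}. Lemma~\ref{lem:spread} is related in spirit to the
link between $\varepsilon$-nets and shattering by unions~\cite{CMK}, and to a
theorem of Dvo\v{r}\'ak, Ossona de Mendez and Wu~\cite{DOW} on fractional
chromatic numbers.

\section{The LP Formulation}

We use the standard relaxation, in which $y_i$ counts the facilities at site $i$
and $x_{ij}$ counts the connections from $j$ to them. Variables $x_{ij}$ with
$d_{ij}=\infty$ are omitted.
\begin{alignat*}{3}
 &\text{minimize}&\quad&\textstyle\sum_i f_iy_i+\sum_{i,j}d_{ij}x_{ij}\\
 &\text{subject to}&&0\le x_{ij}\le y_i,\quad y_i\ge 0&\quad&\forall i\in\fac,\ j\in\cli,\\
 &&&\textstyle\sum_i x_{ij}\ge r_j&&\forall j\in\cli.
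\end{alignat*}
Let $\LP(r)$ be its optimum, for any real vector $r\ge0$. This function is
monotone, subadditive and positively homogeneous.

For a vector $y$ and a set $B$ of sites, write $y(B)=\sum_{i\in B}y_i$. Let
$B_j(u)=\{i:d_{ij}\le u\}$. Given $y$, the cheapest way to serve $r_j$ units of
demand uses the nearest sites first, and costs
\begin{equation}\label{eq:conn}
 c_j(y,r_j)=\int_0^\infty\big(r_j-y(B_j(u))\big)^+\,du .
\end{equation}
Put $\cost(y,r)=f\cdot y+\sum_j c_j(y,r_j)$, so that $\LP(r)=\min_y\cost(y,r)$.
For integral $y$ and $r$, a finite $\cost(y,r)$ is the cost of an integral
solution.

For integral $r$ there is a trivial rounding with ratio $n$. Open
$\lfloor ny_i\rfloor$ facilities at each site $i$, and serve all of $r_j$ at a
site with $x_{ij}\ge r_j/n$. In particular, $\rho(d)\le n$.

From now on $\rho$ is an integer with $\rho\ge\rho(d)$, and
\[
 t=144\rho,\qquad K=4^t .
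\]
Unless stated otherwise, constants hidden in $O(\cdot)$ are absolute.

\section{The Approximation Algorithm}\label{sec:alg}

This section describes the algorithm and derives Theorem~\ref{thm:main} from a
bound on the residual instance. The basic step is the following procedure.

\medskip\noindent\textbf{Procedure} \textsc{Reduce}$(r)$. The input is an
integral vector whose nonzero entries are at least $R$.
\begin{enumerate}
\item Compute an optimal $y^*$ for $\LP(r)$. Let $h\ge1$ be the least integer
with $2^{-h}\le y_i^*/R$ for every nonzero $y_i^*$. Round $y^*$ up to a vector
$y^h$ of multiples of $2^{-h}$.
\item For $b=h-1,\dots,0$, obtain $y^b$ from $y^{b+1}$ by adding $\pm2^{-b-1}$,
with independent fair signs, to each entry that is not a multiple of $2^{-b}$.
Let $z=y^0$.
\item Find a real vector $\tilde r$ with $0\le\tilde r\le r$ that minimizes
$\cost(z,\tilde r)+8\,\LP(r-\tilde r)$. Put $\hat r=\lfloor\tilde r\rfloor$.
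Open the facilities $z$ and connect each client $j$ to the nearest $\hat r_j$ of
them.
\end{enumerate}
Step~2 is ordinary independent rounding of $y^h$, written in a form suited to the
analysis. Step~3 is a linear program. Since $h$ is polynomial in the input size,
so is the running time.

\begin{theorem}\label{thm:reduce}
There is an absolute integer constant $c$ such that, with $Q=c\rho^6$ and
$R\ge Q$, the procedure satisfies
\[
 \Ex\big[\cost(z,\hat r)+8\,\LP(r-\hat r)\big]\le\big(1+\sqrt{Q/R}\,\big)\LP(r).
\]
\end{theorem}

We prove this in Sections~\ref{sec:residual} and~\ref{sec:dev}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each stage below opens its own facilities, so connections made in different
stages go to distinct facilities. Surplus connections are discarded at the end.

We first obtain ratio $8$ when all demands are at least $Q$. Put $r^{(0)}=r$. In
round $m=0,1,\dots$, call \textsc{Reduce}$(2r^{(m)})$. A client with
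$\hat r_j\ge r_j^{(m)}$ is finished, and its demand becomes zero. Every other
client keeps its full demand. The new vector satisfies
$r^{(m+1)}\le 2r^{(m)}-\hat r$, so Theorem~\ref{thm:reduce} gives
\[
 \Ex[\text{cost of round }m]+8\,\Ex\,\LP(r^{(m+1)})\le4\,\Ex\,\LP(r^{(m)}).
\]
Summing over $m$ shows that the rounds cost at most $4\,\LP(r)$ in expectation.
Also $\Ex\,\LP(r^{(m)})\le2^{-m}\LP(r)$. After $\lceil\log_2n\rceil$ rounds we
serve the remaining clients by the trivial rounding, at expected cost at most
$\LP(r)$. The total is at most $8\,\LP(r)$.

Now take a general instance. If $R<Q$, apply this method to the demands
$\max\{r_j,Q\}\le(Q/R)r_j$. The ratio is at most $8Q/R$. If $R\ge Q$, call
\textsc{Reduce}$(r)$ once, and apply the method to the demands
$r_j-\hat r_j+Q$. Their LP value is at most $\LP(r-\hat r)+(Q/R)\LP(r)$. By
Theorem~\ref{thm:reduce}, the total expected cost is at most
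\[
 \big(1+\sqrt{Q/R}+8Q/R\big)\LP(r).
\]
The algorithm returns a feasible solution in polynomial time even if $\rho$ is
chosen too small. We run it for $\rho=1,\dots,n$ and keep the cheapest solution.
One of these values is $\lceil\rho(d)\rceil$.
\end{proof}

\section{The Cost of the Residual Instance}\label{sec:residual}

This section reduces Theorem~\ref{thm:reduce} to an inequality about random
signs. Let $V$ be a set of sites. A \emph{$k$-system} on $V$ is a set of clients
$j$, each with sets $E_j\subseteq E_j^+\subseteq V$ and a number $w_j>0$, such
that
\begin{itemize}
\item[(S1)] $w_jd_{ij}\le1$ for $i\in E_j$, and $w_jd_{ij}\ge K$ for
$i\in V\setminus E_j^+$;
\item[(S2)] $|E_j^+|\le k$ and $|E_j^+\setminus E_j|\le2\sqrt k$.
\end{itemize}
We always add a \emph{dummy} client with $E_j=E_j^+=\emptyset$, which is exempt
from (S1).

\begin{theorem}\label{thm:dev}
Let $\sigma$ be uniform on $\{-1,1\}^V$, and let $J$ be a random client of a
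$k$-system, possibly dependent on $\sigma$. Suppose there are fixed numbers
$\mu_v$ with
\begin{equation}\label{eq:cap}
 \Pr[v\in E_J\mid\sigma]\le\mu_v\quad\text{for all $v$ and $\sigma$},
 \qquad \sum_{v\in V}\mu_v\le k .
\end{equation}
Then $\Ex\,\sigma(E_J)=O(\rho^3\sqrt k)$.
\end{theorem}

The proof is in Section~\ref{sec:dev}. In our application, $J$ is drawn from an
optimal dual solution of a repair problem, and \eqref{eq:cap} expresses dual
feasibility. We begin with the rounding of one binary digit.

\begin{lemma}\label{lem:half}
Let $\gamma=c_0\rho^3$, where $c_0$ is a sufficiently large absolute integer
constant. Let $y\ge0$ be half-integral. Let $r$ be a real demand vector with
$\cost(y,r)<\infty$ whose nonzero entries are at least $\kappa\ge\gamma^2$.
Obtain $z$ by rounding each nonintegral $y_i$ up or down with independent fair
coins. Then there is a vector $r'$, depending on $z$, with $0\le r'\le r$ and
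\[
 \Ex\big[\cost(z,r')+16\,\LP(r-r')\big]\le(1+\gamma/\sqrt\kappa\,)\cost(y,r).
\]
\end{lemma}

\begin{proof}
Ignore clients with zero demand. For every other client put
\[
 \Delta_j=16t\sqrt{r_j}\le r_j,\qquad q_j=r_j-\Delta_j,\qquad
 \theta_j=\min\{u\ge0:\ y(B_j(u))\ge r_j-\Delta_j/2\}.
\]
Let $l_j$ be the least integer $l\ge0$ with
\[
 y(B_j(K^{l+1}\theta_j))-y(B_j(K^l\theta_j))\le\sqrt{r_j}.
\]
It exists because $y$ has finite total mass. Put $u_j=K^{l_j}\theta_j$,
$B_j=B_j(u_j)$ and $B_j^+=B_j(Ku_j)$. Define the \emph{deficit}
$e_j=(q_j-z(B_j))^+$, and set $r_j'=q_j-e_j=\min\{q_j,z(B_j)\}$.

We have $r-r'=\Delta+e$ and $\Delta\le(16t/\sqrt\kappa)\,r$. Serving each deficit
inside $B_j$ gives
\begin{equation}\label{eq:split}
 \LP(r-r')\le\frac{16t}{\sqrt\kappa}\cost(y,r)+\sum_ju_je_j+H,
\end{equation}
where $H=\min\{f\cdot\bar y:\ \bar y\ge0,\ \bar y(B_j)\ge e_j\text{ for all }j\}$.
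Since $\Ex[f\cdot z]=f\cdot y$, it suffices to prove
\begin{align}
 \Ex\big[c_j(z,r_j')+16u_je_j\big]&\le c_j(y,r_j)\quad\text{for every }j,
 \label{eq:A}\\
 \Ex H&=O(\rho^3/\sqrt\kappa\,)\,f\cdot y.\label{eq:B}
\end{align}

\emph{Connection costs.} Fix $j$ and drop the subscript. Let
$\phi(u)=\Ex(q-z(B(u)))^+$ and $m=y(B(u))$. By \eqref{eq:conn}, the left side of
\eqref{eq:A} is at most $\int_0^{u_j}\phi(u)\,du+16u_j\phi(u_j)$.

If $u<\theta$, then $m<r-\Delta/2$, and $z(B(u))$ has variance at most $r$. Hence
\[
 \phi(u)\le(q-m)^++\sqrt r\le(r-m)-(8t-1)\sqrt r .
\]
The integral over $[0,\theta)$ is therefore at most
$c_j(y,r)-(8t-1)\theta\sqrt r$.

If $u\ge K^l\theta$ with $0\le l\le l_j$, then $m\ge q+(8t+l)\sqrt r$ by the
choice of $l_j$. Put $\lambda=4t/\sqrt r\le1$. We use $x^+\le e^{\lambda x}/\lambda$
and the Chernoff estimate
$\Ex e^{-\lambda z(B(u))}\le e^{-(\lambda-\lambda^2/2)m}$ to get
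\[
 \phi(u)\le\frac1\lambda\exp\Big(\frac{\lambda^2q}2-\frac\lambda2(m-q)\Big)
 \le\sqrt r\,e^{-8t^2-2tl}\le\sqrt r\,K^{-1}(2K)^{-l}.
\]
It follows that
\[
 \int_\theta^{u_j}\phi(u)\,du+16u_j\phi(u_j)
 \le\theta\sqrt r\,\Big(\sum_{l\ge0}2^{-l}+\frac{16}K\Big)\le3\theta\sqrt r .
\]
Since $8t-1\ge3$, this proves \eqref{eq:A}.

\emph{Opening costs.} For each power of two $k$, let $\cli_k$ consist of the
clients with $k/8<y(B_j)\le k/4$. Such a client has $r_j\le2y(B_j)\le k/2$, so
only values $k\ge2\kappa$ occur. Define $H_k$ like $H$, using only $\cli_k$.
Then $H\le\sum_kH_k$.

Let $V$ be the set of sites where $y$ is nonintegral, and put
$\sigma_v=2(y_v-z_v)$. Every site of $V$ has $y_v\ge1/2$. Therefore the sets
$E_j=B_j\cap V$ and $E_j^+=B_j^+\cap V$, for $j\in\cli_k$, satisfy (S2). They
satisfy (S1) with $w_j=1/u_j$, or with any sufficiently large $w_j$ if $u_j=0$.
Moreover, $e_j\le y(B_j)-z(B_j)=\sigma(E_j)/2$ whenever $e_j>0$.

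By LP duality, for each $\sigma$ there are $\alpha_j\ge0$, $j\in\cli_k$, with
\[
 H_k=\sum_j\alpha_je_j,\qquad \sum_{j:\,i\in B_j}\alpha_j\le f_i\quad(i\in\fac),
\]
and we may take $\alpha_j=0$ when $e_j=0$. Put $F=f\cdot y$. Multiplying the
constraints by $y_i$ and summing gives $\sum_j\alpha_j\le8F/k$. If $F=0$ then
$H_k=0$. Otherwise, given $\sigma$, let $J=j$ with probability
$\alpha_jk/(8F)$, and let $J$ be the dummy with the remaining probability.
Condition \eqref{eq:cap} holds with $\mu_v=f_vk/(8F)$, because
$\sum_{v\in V}f_v\le2F$. Theorem~\ref{thm:dev} gives
\[
 \Ex H_k\le\frac{4F}k\,\Ex\,\sigma(E_J)=O(\rho^3F/\sqrt k\,).
\]
Summing over powers of two $k\ge2\kappa$ proves \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Take $Q=100\gamma^2$. We define real vectors $r^h=r,\ r^{h-1},\dots,r^0$ such
that each $r_j^b$ is either zero or at least $r_j/2$. Apply
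Lemma~\ref{lem:half} to $2^by^{b+1}$ and $2^br^{b+1}$, with $\kappa=2^{b-1}R$.
Divide the resulting demand vector by $2^b$ and call it $r'$. Put
$D^b=r^{b+1}-r'$. Let $r_j^b=r_j'$ if $r_j'\ge r_j/2$, and $r_j^b=0$ otherwise.
Conditionally on the earlier steps,
\[
 \Ex\big[\cost(y^b,r^b)+16\,\LP(D^b)\big]
 \le\Big(1+\frac{\gamma}{\sqrt{2^{b-1}R}}\Big)\cost(y^{b+1},r^{b+1}).
\]
A demand is reset to zero only after the vectors $D^b$ have taken more than half
of it. Hence $r-r^0\le2\sum_bD^b$. Also $\cost(y^h,r)\le(1+1/R)\LP(r)$. Combining
the steps gives
\[
 \Ex\big[\cost(z,r^0)+8\,\LP(r-r^0)\big]
 \le\exp\big(5\gamma/\sqrt R+1/R\big)\LP(r).
\]
The vector $\tilde r$ does at least as well as $r^0$. Rounding it down adds at
most $(8/R)\LP(r)$, since $\tilde r-\hat r\le r/R$. For $R\ge100\gamma^2$ we have
$\exp(5\gamma/\sqrt R+1/R)+8/R\le1+10\gamma/\sqrt R$, as required.
\end{proof}

\section{Deviations of Adaptively Chosen Clients}\label{sec:dev}

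This section proves Theorem~\ref{thm:dev}. Fix the $k$-system. If $k<t^6$, then
$\sigma(E_J)\le k\le t^3\sqrt k$ and we are done. We therefore assume $k\ge t^6$.

We need two standard facts. A family $\mathcal A$ \emph{shatters} a set $P$ if
every subset of $P$ equals $A\cap P$ for some $A\in\mathcal A$. Pajor's
lemma~\cite{Pajor} says that a family $\mathcal A$ of subsets of a finite set
shatters at least $|\mathcal A|$ sets.

The second fact is a form of the bound of Russo and Zou~\cite{RZ}. If
$I(\cdot\,;\cdot)$ denotes mutual information in nats, then every random vector
$x\in\{-1,0,1\}^V$ satisfies
\begin{equation}\label{eq:info}
 |\Ex\langle\sigma,x\rangle|\le\sqrt{2\,I(\sigma;x)\,\Ex\|x\|^2}.
\end{equation}
Indeed, $\exp(\lambda\langle\sigma,x\rangle-\lambda^2\|x\|^2/2)$ has mean at most
$1$ under the product of the two marginal laws. The variational formula for
relative entropy then gives
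$\lambda\Ex\langle\sigma,x\rangle-\lambda^2\Ex\|x\|^2/2\le I(\sigma;x)$ for all
real $\lambda$, and we optimize $\lambda$. We also use the following consequence
of the chain rule: if $Y$ takes at most $N$ values for each value of $X$, then
$I(\sigma;X,Y)\le I(\sigma;X)+\ln N$.

\paragraph{Two consequences of a bounded gap.}
The assumption $\rho(d)\le\rho$ enters only through the next two lemmas. The
first says that the sets $E_j$ have few essentially different traces on any
fixed set. The \emph{distance} between two sets is the size of their symmetric
difference. A \emph{cell of order $m$ in $E_j$} is the intersection of $E_j$ with
at most $m$ further sets, each of which is some $E_{j'}$ or its complement.

\begin{lemma}\label{lem:net}
Let $a\ge16\sqrt k$.
\begin{itemize}
\item[(a)] For every $U\subseteq V$ there is a list of
$\exp(O(t\ln(2+|U|/a)))$ clients such that every $E_j\cap U$ is within distance
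$a$ of $E_{j'}\cap U$ for some listed $j'$.
\item[(b)] For every $j$ and $m\ge1$ there is a list of
$\exp(O(mt\ln(2+k/a)))$ cells of order $m$ in $E_j$ such that every cell of order
$m$ in $E_j$ is within distance $ma$ of a listed one.
\end{itemize}
\end{lemma}

\begin{proof}
We first claim that no set $P$ of $t$ sites has the property that each
$A\subseteq P$ equals $E_j\cap P=E_j^+\cap P$ for some $j$. Otherwise, keep the
sites of $P$ with opening cost $1$. For each $A$ of size $t/2$, keep one
corresponding client $j$, with weight $2^{-t}w_j$. Opening $2/t$ at every site
gives a fractional solution of cost at most $3$. An integral solution either opens
more than $t/2$ sites, or misses some $A$ and pays at least $2^{-t}K$. The gap is
at least $t/6>\rho$, a contradiction.

For (a) we may assume $\delta=a/|U|<1$. Take a maximal list whose traces on $U$
have pairwise distances greater than $a$, and let $N$ be its size. Sample
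$h=\lceil(2/\delta)\ln N\rceil$ independent uniform points of $U$. Call a listed
client \emph{clean} if no sampled point lies in $E_j^+\setminus E_j$. By (S2),
this has probability at least
$(1-\delta/8)^h\ge e^{-\delta h/7}\ge e^{-1/7}N^{-2/7}$. Two listed clients have
the same trace on the sample with probability at most $N^{-2}$. So some sample has
at least $e^{-1/7}N^{5/7}-1/2\ge N^{5/7}/3$ clean clients with distinct traces.
By the claim, these traces shatter no set of size $t$. Pajor's lemma gives
\[
 N^{5/7}/3\le\sum_{i<t}\binom hi\le\big(e(1+h/t)\big)^t .
\]
With $x=(\ln N)/t$ this implies $5x/7\le O(1)+\ln(2+2x/\delta)$. Hence
$x=O(\ln(2/\delta))$, which proves (a).

For (b), apply (a) with $U=E_j$, and replace each set in the definition of a cell
by a listed one.
\end{proof}

The second lemma says that $t$-tuples chosen inside the sets $E_j$ cannot be too
well spread: two tuples that share one site must sometimes share more.

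\begin{lemma}\label{lem:spread}
Let $(J,T)$ be any random pair with $T\subseteq E_J$ and $|T|=t$. Let $T'$ be an
independent copy of $T$, let $p=1/(tk)$, and put
\[
 \eta_v=\Ex\Big[\one[v\in T\cap T']\,\big(p^{1-|T\cap T'|}-1\big)\Big].
\]
Then $\sum_v\sqrt{\eta_v}>1$.
\end{lemma}

\begin{proof}
Suppose not. Put $\pi_v=\Pr[v\in T]$ and $s=9\rho$. Let $S$ contain each site of
$V$ independently with probability $2p$, and let $A$ be a uniformly random subset
of $S$. Define two measures on the outcomes $(J,T)$. The measure $\omega$ is
$p^{1-t}$ times their law, restricted to $T\subseteq S$. The measure $\omega_A$ is
its further restriction to outcomes with $T\subseteq A$ and
$E_J^+\cap(S\setminus A)=\emptyset$. Write $|\cdot|$ for total mass, and put
\[
 \ell_A(v)=\omega_A(v\in T),\qquad
 \Phi=\sum_{v\in A}\big(\pi_v-\ell_A(v)\big)^++s|\omega_A|+2^{-t}|\omega| .
\]

We estimate $\Ex\Phi$. If the condition on $E_J^+$ is omitted, then given
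$v\in A$ the quantity $\ell_A(v)$ has mean $\pi_v$ and variance $\eta_v$. The
first sum would then have expectation at most $p\sum_v\sqrt{\eta_v}\le p$. Given
$T\subseteq A$, the omitted condition fails with probability at most $kp=1/t$.
Imposing it therefore lowers $\sum_v\ell_A(v)$ by at most $p$ in expectation.
Finally, $\Ex|\omega_A|\le p$, $\Ex|\omega|=2^tp$ and $\Ex\,\pi(S)=2pt$. Thus
\[
 \Ex\Phi\le(s+3)p\le\Ex\,\pi(S)/24 .
\]

Fix $S$ with $\pi(S)>0$ and $\Ex[\Phi\mid S]\le\pi(S)/24$. Call $A\subseteq S$
\emph{good} if $\Phi\le\pi(S)/8$. At least two thirds of the subsets of $S$ are
good. By Pajor's lemma, the good sets shatter more than half of the subsets of
$S$, and so they shatter two complementary ones. Hence they shatter a set $P$ with
$\pi(P)\ge\pi(S)/2$.

Consider the UFL instance with sites $P$ and opening costs $\pi_v$, in which
client $j$ has weight
\[
 \frac{w_j}{s2^t}\;\omega\big(J=j,\ |T\cap P|\ge s\big).
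\]
Every client of positive weight has $|E_j\cap P|\ge s$. So opening $1/s$ at each
site gives a fractional solution of cost at most
$(\pi(S)+2^{-t}|\omega|)/s\le2\pi(S)/s$.

We claim that every integral solution $N\subseteq P$ costs at least $\pi(S)/4$.
This is clear if $\pi(N)\ge\pi(S)/4$. Otherwise choose a good $A$ with
$A\cap P=P\setminus N$. Then
\begin{align*}
 \pi(S)/4\le\pi(P\setminus N)
 &\le\sum_{v\in A}\big(\pi_v-\ell_A(v)\big)^++\sum_{v\in P}\ell_A(v)\\
 &\le\Phi+t\,\omega_A\big(|T\cap P|\ge s\big).
\end{align*}
Hence $\omega_A(|T\cap P|\ge s)\ge\pi(S)/(8t)$. Since $N\subseteq S\setminus A$,
all these outcomes have $E_J^+\cap N=\emptyset$. By (S1), the connection cost is at
least $K\pi(S)/(8st2^t)\ge\pi(S)/4$. This proves the claim. The gap of the
instance is thus at least $s/8>\rho$, a contradiction.
\end{proof}

\paragraph{Covering by clients that reveal little about the signs.}
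From now on $\sigma$, $J$ and $\mu$ are as in Theorem~\ref{thm:dev}. The client
$J$ may carry an unbounded amount of information about $\sigma$. We show that
$E_J$ is nevertheless almost covered by $t$ sets, each of which carries little.
The construction uses additional independent randomness.

\begin{lemma}\label{lem:cover}
Let $X\subseteq E_J$ be a random set and let $16/\sqrt k\le\varepsilon\le1$. There
are random \emph{roots} $v_1,\dots,v_t\in X\cup\{\bot\}$ and random clients
$J_1,\dots,J_t$ such that
\begin{itemize}
\item[(a)] $\Ex\,|X\setminus(E_{J_1}\cup\dots\cup E_{J_t})|\le3t\varepsilon k$;
\item[(b)] for each value of $v_a$, the client $J_a$ takes at most
$\exp(O(t^2\ln(t/\varepsilon)))$ values;
\item[(c)] $I(\sigma;J_a)=O(t^2\ln(t/\varepsilon))$ for each $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Sites with $\mu_v=0$ never occur in $X$, and we ignore them. Put
\[
 \beta=\frac1{\varepsilon k},\qquad L=\varepsilon^{-4}(1+t/\varepsilon)^t,\qquad
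 \Gamma(v)=\{u:\ \Pr[u,v\in X]\ge\mu_v/L\}.
\]
The sets $\Gamma(v)$ are not random. Since $\sum_u\Pr[u,v\in X]\le k\mu_v$, we
have $|\Gamma(v)|\le Lk$.

Mark each site independently with probability $\beta$. Scan $X$ in a fixed order
of nondecreasing $\mu$. Call a scanned site \emph{exposed} if it lies in no set
$\Gamma(v)$ of an earlier root $v$. An exposed site that is marked becomes the
next root. Stop when there are $t$ roots or $X$ is exhausted, and set any missing
roots to $\bot$. Each exposed site becomes a root with probability $\beta$, so the
expected number of exposed sites is at most $t/\beta=t\varepsilon k$.

We claim that $t$ roots are found with probability at most $\varepsilon$. Suppose
otherwise. Let $(J,T)$ be the client and the set of roots, conditioned on this
event. For every set $W$ we have
\[
 \Pr[W\subseteq T]\le\varepsilon^{-1}\beta^{|W|}\Pr[W\subseteq X],
\]
where the probability on the right is unconditional. By the scanning order, any
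two distinct sites $u,v$ that can be roots together satisfy
$\Pr[u,v\in X]\le\min\{\mu_u,\mu_v\}/L$. In the definition of $\eta_v$, bound
$p^{1-|T\cap T'|}-1$ by the sum of $p^{1-|W|}$ over all $W$ with
$v\in W\subseteq T\cap T'$ and $|W|\ge2$. Averaging first over $T'$ and then over
$T$ gives
\[
 \eta_v\le\frac{\beta\mu_v}{\varepsilon}\cdot
 \frac{\beta\mu_v}{\varepsilon L}\Big(1+\frac\beta p\Big)^{t-1}
 \le(\varepsilon\beta\mu_v)^2=\Big(\frac{\mu_v}k\Big)^2,
\]
because $\beta/p=t/\varepsilon$. Then $\sum_v\sqrt{\eta_v}\le1$, contrary to
Lemma~\ref{lem:spread}. This proves the claim.

Consequently, the expected number of sites of $X$ outside all the sets
$\Gamma(v_a)$ is at most $(t+1)\varepsilon k$. For each $v$, fix a list from
Lemma~\ref{lem:net}(a) for $U=\Gamma(v)$ and distance $\varepsilon k$. Choose
$J_a$ from the list of $v_a$ so that $E_{J_a}$ and $E_J$ differ in at most
$\varepsilon k$ sites of $\Gamma(v_a)$. If $v_a=\bot$, let $J_a$ be the dummy.
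This gives (a) and (b).

For (c), note that $\Pr[v_a=v\mid\sigma]\le\beta\mu_v$. Consider the fixed
distribution that gives mass $\mu_v/(2k)$ to each $v$, and the remaining mass,
which is at least $1/2$, to $\bot$. The conditional law of $v_a$ has density at
most $2/\varepsilon$ with respect to it. Hence
$I(\sigma;v_a)\le\ln(2/\varepsilon)$, and (c) follows from (b).
\end{proof}

\paragraph{Chaining.}
We next bound the bias of a single cell.

\begin{lemma}\label{lem:cell}
Let $J'$ be a random client and $Z$ a random cell of order $3t$ in $E_{J'}$.
Suppose that $I(\sigma;J')\le I_0$, $I(\sigma;J',Z)\le I_1$ and $\Ex|Z|=\zeta k$.
Then
\[
 |\Ex\,\sigma(Z)|=O\Big(\zeta^{1/4}\sqrt{k(I_0+t^2\ln t)}+k^{1/4}\sqrt{tI_1}\Big).
\]
\end{lemma}

\begin{proof}
Let $l^*$ be the largest integer with $2^{-l^*}k\ge48t\sqrt k$. For
$1\le l\le l^*$, Lemma~\ref{lem:net}(b) gives a list, determined by $J'$, of
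$\exp(O(t^2(l+\ln t)))$ sets, one of which is within distance $2^{-l}k$ of $Z$.
Add $\emptyset$ to the list. Let $Z_l$ be the listed set nearest to $Z$, with ties
broken by a fixed rule, and let $Z_0=\emptyset$.

The distance from $Z$ to $Z_l$ is at most $\min\{2^{-l}k,|Z|\}$. So the vector
$x_l=\one_{Z_l}-\one_{Z_{l-1}}$ satisfies
\[
 \Ex\|x_l\|^2\le3k\min\{2^{-l},\zeta\}\le3k\sqrt{2^{-l}\zeta},\qquad
 I(\sigma;x_l)\le I_0+O(t^2(l+\ln t)).
\]
Applying \eqref{eq:info} and summing over $l$ gives the first term. The remainder
$\one_Z-\one_{Z_{l^*}}$ is a function of $(J',Z)$ and has at most $96t\sqrt k$
nonzero entries. Applying \eqref{eq:info} to it gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dev}]
We use Lemma~\ref{lem:cover} in two stages. The first replaces $E_J$ by $t$ sets
whose information is logarithmic in $k$. The second removes the logarithm. Let
$m^*$ be the largest integer with $2^{-m^*}\ge16/\sqrt k$, and put
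$\varepsilon^*=2^{-m^*}<32/\sqrt k$.

\emph{First stage.} Apply Lemma~\ref{lem:cover} to $X=E_J$ with $\varepsilon^*$,
and put
\[
 X_a=(E_J\cap E_{J_a})\setminus\bigcup_{b<a}E_{J_b}\qquad(1\le a\le t).
\]
These sets are disjoint, and $X_a$ is a cell of order $t$ in $E_{J_a}$. By
Lemma~\ref{lem:net}(b), we can choose a cell $Y_a$ of order $t$ in $E_{J_a}$,
within distance $t\varepsilon^*k$ of $X_a$, from a list of $\exp(O(t^2\ln k))$
cells determined by $J_a$. Then $I(\sigma;Y_a)=O(t^2\ln k)$ and
$\sum_a|Y_a|\le k+32t^2\sqrt k\le2k$. Moreover,
\begin{equation}\label{eq:stage1}
 \Ex\,\sigma(E_J)\le\sum_{a=1}^t\Ex\,\sigma(Y_a)+O(t^2\sqrt k).
\end{equation}

\emph{Second stage.} For each $a$ and each $m=1,\dots,m^*$, apply
Lemma~\ref{lem:cover} to $X_a\cap Y_a$ with $\varepsilon=2^{-m}$. Let $U_{a,m}$ be
the union of the $t$ resulting sets, and let $U_{a,0}=\emptyset$. For
$0\le m\le m^*$ we have
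\begin{equation}\label{eq:miss}
 \Ex\,|Y_a\setminus U_{a,m}|\le4t\,2^{-m}k .
\end{equation}
Now write
\[
 \sigma(Y_a)=\sigma(Y_a\setminus U_{a,m^*})+\sum_{m=1}^{m^*}\Big(
 \sigma\big((Y_a\cap U_{a,m})\setminus U_{a,m-1}\big)
 -\sigma\big((Y_a\cap U_{a,m-1})\setminus U_{a,m}\big)\Big).
\]
By \eqref{eq:miss}, the first terms contribute $O(t^2\sqrt k)$ to
\eqref{eq:stage1} in total.

Split $(Y_a\cap U_{a,m})\setminus U_{a,m-1}$ into $t$ parts, assigning each site
to the first of the $t$ sets forming $U_{a,m}$ that contains it. Split
$(Y_a\cap U_{a,m-1})\setminus U_{a,m}$ in the same way, using $U_{a,m-1}$. Each
part $Z$ is a cell of order $3t$ in one of these sets $E_{J'}$. By
Lemma~\ref{lem:cover}(c), Lemma~\ref{lem:cell} applies to it with
$I_0=O(t^2(m+\ln t))$.

The pair $(J',Z)$ is determined by $Y_a$ and at most $2t$ clients. The root of
each of these clients lies in $Y_a\cup\{\bot\}$, so it has at most $k+1$ possible
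values once $Y_a$ is known. By Lemma~\ref{lem:cover}(b), we may therefore take
$I_1=O(t^3\ln k)$.

For fixed $m$ there are at most $2t^2$ parts, over all $a$. Write their expected
sizes as $\zeta k$. From $\sum_a|Y_a|\le2k$ and \eqref{eq:miss} we get
\[
 \sum\zeta\le\min\{2,\ 12t^22^{-m}\}\le5t\,2^{-m/2}.
\]
By concavity, $\sum\zeta^{1/4}\le(2t^2)^{3/4}(\sum\zeta)^{1/4}=O(t^{7/4}2^{-m/8})$.
Summing Lemma~\ref{lem:cell} over all parts and over $m\le m^*=O(\ln k)$ gives
\[
 \Ex\,\sigma(E_J)=O\Big(t^2\sqrt k
 +t^{11/4}\sqrt k\sum_{m\ge1}2^{-m/8}\sqrt{m+\ln t}
 +t^4k^{1/4}\ln^{3/2}k\Big).
\]
The first two terms are $O(t^3\sqrt k)$. So is the third, because $t\le k^{1/6}$.
\end{proof}

\section{Integrality Gaps for Large Demands}\label{sec:gaps}

We can now characterize the costs for which large demands help. Let $\mathcal D$
be a class of cost matrices that is closed under deleting sites, deleting clients,
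and multiplying the costs of a client by a positive number. Let $G(R)$ be the
supremum of the integrality gaps of FTFP instances with $d\in\mathcal D$,
arbitrary opening costs, and all demands at least $R$.

\begin{theorem}\label{thm:dich}
If the integrality gap of UFL on $\mathcal D$ is bounded, then
$G(R)\le1+O(1/\sqrt R)$, with a constant depending only on that bound. Otherwise
$G(R)=\infty$ for every $R$.
\end{theorem}

\begin{proof}
By the closure properties, the UFL gap on $\mathcal D$ equals
$\sup_{d\in\mathcal D}\rho(d)$. The first statement thus follows from
Theorem~\ref{thm:main}. For the second, take a UFL instance with gap $g$ and raise
all demands to $R$. The LP optimum is multiplied by $R$, and the integral optimum
does not decrease. Hence $G(R)\ge g/R$.
\end{proof}

The same argument shows that the dependence on $\rho(d)$ in
Theorem~\ref{thm:main} must be at least linear. It remains to show that the rate
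in $R$ is optimal. Metrics have $\rho(d)\le4$~\cite{STA}, so a metric example
suffices. We use the familiar instances with distances $1$ and $3$~\cite{GK}, a
type that Rybicki and Byrka~\cite{RB} evaluated numerically for FTFP.

\begin{theorem}\label{thm:lower}
For every $R\ge1$ there is a metric FTFP instance with all demands equal to $R$
and integrality gap at least $1+1/(12\sqrt R)$.
\end{theorem}

\begin{proof}
Take $4R$ sites, and one client for each set $A$ of $2R$ sites. This client is at
distance $1$ from the sites in $A$ and at distance $3$ from the others. Every
facility costs $|\cli|/2$. We divide all costs by $|\cli|$. Opening $1/2$ at every
site then gives a fractional solution of cost $2R$. For a uniformly random $A$, a
feasible integral solution $z$ costs
\[
 z(\fac)/2+R+2\,\Ex(R-z(A))^+=2R+\Ex|R-z(A)|,
\]
since $\Ex\,z(A)=z(\fac)/2$. We show that $\Ex|R-z(A)|\ge\sqrt R/6$.

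This is immediate if $z(\fac)\notin[R,3R]$. Otherwise $z$ has at least $R$ zero
entries. Pair $R$ of them with the $R$ largest of the remaining entries. The sum
$M$ of the squares of these largest entries is at least $R$: either all of them
are positive, or they carry all of $z(\fac)$. Let $M'$ be the part of this sum
that comes from pairs with exactly one site in $A$. Each pair is split with
probability at least $1/2$, so
$\Ex\sqrt{M'}\ge\Ex M'/\sqrt M\ge\sqrt R/2$.

Condition on which pairs are split and on the part of $A$ outside these pairs.
Then $z(A)$ is a constant plus a sum of independent symmetric terms $\pm z_i/2$,
one for each split pair. By symmetry and Khintchine's inequality, the conditional
mean of $|R-z(A)|$ is at least $\sqrt{M'}/(2\sqrt2)$. Therefore
$\Ex|R-z(A)|\ge\sqrt R/(4\sqrt2)\ge\sqrt R/6$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAV} A.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and
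tightening generalization bounds. In \emph{NeurIPS}, 2018.

\bibitem{BP} N.~Bansal and K.~Pruhs. Weighted geometric set multi-cover via
quasi-uniform sampling. In \emph{ESA}, 2012.

\bibitem{BSS} J.~Byrka, A.~Srinivasan and C.~Swamy. Fault-tolerant facility
location: a randomized dependent LP-rounding algorithm. In \emph{IPCO}, 2010.

\bibitem{CGKS} T.~M. Chan, E.~Grant, J.~K\"onemann and M.~Sharpe. Weighted
capacitated, priority, and geometric set cover via improved quasi-uniform
sampling. In \emph{SODA}, 2012.

\bibitem{CCH} C.~Chekuri, K.~L. Clarkson and S.~Har-Peled. On the set multi-cover
problem in geometric settings. arXiv:0909.0537.

\bibitem{CHS} A.~Chen, D.~G. Harris and A.~Srinivasan. Partial resampling to
approximate covering integer programs. arXiv:1507.07402.

\bibitem{CMK} M.~Csik\'os, N.~H. Mustafa and A.~Kupavskii. Tight lower bounds on
the VC-dimension of geometric set systems. \emph{J. Mach. Learn. Res.} 20, 2019.

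\bibitem{Dudley} R.~M. Dudley. Central limit theorems for empirical measures.
\emph{Ann. Probab.} 6, 1978.

\bibitem{DOW} Z.~Dvo\v{r}\'ak, P.~Ossona de Mendez and H.~Wu. 1-subdivisions, the
fractional chromatic number and the Hall ratio. arXiv:1812.07327.

\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility
location algorithms. In \emph{SODA}, 1998.

\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian and V.~Mirrokni. Metric facility location
at the approximation threshold. arXiv:2611.35229.

\bibitem{Li} S.~Li. A 1.488 approximation algorithm for the uncapacitated facility
location problem. \emph{Inf. Comput.} 222, 2013.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of
set-systems and matrices. \emph{European J. Combin.} 7, 1986.

\bibitem{OpenAI} OpenAI. The approximation threshold for metric $k$-median.
Preprint, github.com/openai/math, 2026.

\bibitem{Pajor} A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
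Hermann, 1985.

\bibitem{RZ} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using
information theory. In \emph{AISTATS}, 2016.

\bibitem{RB} B.~Rybicki and J.~Byrka. Improved approximation algorithm for
fault-tolerant facility placement. arXiv:1311.6615.

\bibitem{STA} D.~Shmoys, \'E.~Tardos and K.~Aardal. Approximation algorithms for
facility location problems. In \emph{STOC}, 1997.

\bibitem{Var} K.~Varadarajan. Weighted geometric set cover via quasi-uniform
sampling. In \emph{STOC}, 2010.

\bibitem{XS} S.~Xu and H.~Shen. The fault-tolerant facility allocation problem. In
\emph{ISAAC}, 2009.

\bibitem{YC11} L.~Yan and M.~Chrobak. New results on the fault-tolerant facility
placement problem. arXiv:1108.5471.

\bibitem{YC12} L.~Yan and M.~Chrobak. LP-rounding algorithms for the
fault-tolerant facility placement problem. arXiv:1205.1281.

\end{thebibliography}

\end{document}
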